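\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of universal approximation\\ for radial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganev, van Laarhoven and Walters showed that radial neural networks of width
$n+m+1$ approximate every asymptotically affine function $\R^n\to\R^m$,
uniformly on $\R^n$. We give a simpler proof, with the same activation, width
and depth. Each layer collapses a round ball to its center. The balls are
chosen from last to first, so that each center need only avoid a bounded set.
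The same construction yields their theorem for growing widths, and a variation
lowers the width to $n+m$.
\end{abstract}

\section{Introduction}

Most neural networks apply their nonlinearity one coordinate at a time. The
\emph{radial} neural networks of \citet{GLW} instead multiply a whole feature
vector by a function of its length. The basic example of such an activation is
Step-ReLU:
\begin{equation}\label{eq:step}
\rho:\R^d\to\R^d,\qquad
\rho(z)=\begin{cases}0&\text{if }|z|<1,\\ z&\text{if }|z|\ge1.\end{cases}
\end{equation}
The main approximation theorem of that paper says that, at a fixed width, these
networks approximate any continuous function that approaches an affine map at
infinity.

The original proof covers a large region by small balls and spends one layer on
each. That layer moves its ball to a point outside the input space, which
records the desired output. The difficulty is to keep later layers from
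disturbing the record. It is handled there by an indicator coordinate, a family
of shears, and a rescaling by the least nonzero gap between output values.

In this paper, we remove the difficulty by choosing the layers in the opposite
order. A layer moves only a bounded set. Once the later layers are fixed, a
record placed far enough away is therefore safe from all of them. The only
computation left is the Pythagorean theorem.

Our contributions are the following:
\begin{itemize}
\item \emph{Round balls suffice:} We prove the bounded width theorem in full,
with no shears, no gap between output values, and no calculation of how one
layer acts on the record of another.
\item \emph{One construction serves for both theorems:} The theorem for growing
widths, originally proved with a different network, follows by restricting each
layer to a subspace.
\item \emph{The method gives smaller widths:} If shears are allowed back in,
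width $n+m$ is enough at the same depth.
\end{itemize}

\section{Related work}

\noindent{\bf Radial rescaling activations.}
Theorems~\ref{thm:growing} and~\ref{thm:bounded} below are due to
\citet[Sections 4.1 and 4.2]{GLW}, whose proofs are the only earlier ones we
know. We take from them the cover by balls, the idea of collapsing one ball per
layer to a point off the input space, and the affine readout. Our approximating
function is also theirs. What is new is the choice of collapses that computes
it. The passage to subspaces in Appendix~\ref{app:growing} uses the principle
behind their compression algorithm. \citet{Bird} studies activations of this
kind under the name \emph{isotropic}.

\medskip\noindent{\bf Universal approximation.}
For pointwise activations, the theory goes back to \citet{Cybenko} and others.
Deep narrow networks are treated by \citet{KL}, who reserve separate
coordinates for the input and the output, as we do. \citet{Park} determine
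minimal widths in several settings. None of these results is used here.

\medskip\noindent{\bf Decision lists.}
A rule that returns the value attached to the first successful test is a
decision list \citep{Rivest}, and our approximating function has this form.
Letting earlier tests prevail through larger magnitudes is a familiar device.
For example, \citet{Rojas} uses a large weight to carry a decision along a
chain of perceptrons. Our distant centers are a geometric relative of that
device.

\section{Radial neural networks}

All our networks use Step-ReLU. A \emph{Step-ReLU radial network} with hidden
widths $(d_1,\dots,d_N)$ computes a function
\[
A_{N+1}\circ\rho\circ A_N\circ\cdots\circ\rho\circ A_1:\R^n\to\R^m,
\]
where $A_i:\R^{d_{i-1}}\to\R^{d_i}$ is affine, $d_0=n\ge1$ and
$d_{N+1}=m\ge1$. The output activation is the identity, as in the constructions
of \citet{GLW}. Balls are open and Euclidean, and $\R^n$ is identified with the
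span of the first $n$ coordinate vectors of any larger $\R^d$.

The \emph{collapse} of a ball $D\subset\R^d$ with center $p$ and radius $R$ is
the map
\begin{equation}\label{eq:collapse}
\kappa(z)=p+R\,\rho\!\left(\frac{z-p}{R}\right)
=\begin{cases}p&\text{if }z\in D,\\ z&\text{if }z\notin D.\end{cases}
\end{equation}
Adjacent affine maps can be merged. Hence $N$ collapses in $\R^d$, preceded and
followed by affine maps, form a Step-ReLU radial network with $N$ hidden layers
of width $d$.

\section{Universal Approximation}

We state the two theorems and describe the idea here. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Approximation of asymptotically affine functions}

Call a continuous $f:\R^n\to\R^m$ \emph{asymptotically affine} if
$|f(x)-L(x)|\to0$ as $|x|\to\infty$ for some affine map $L$. For a nonempty
compact set $K$ and $\epsilon>0$, let $N(f,K,\epsilon)$ be the least size of a
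cover of $K$ by balls $B_i$, with centers $c_i\in K$ and radii $r_i\in(0,1)$,
such that $|f-f(c_i)|<\epsilon$ on $B_i\cap K$. This number is finite whenever
$f$ is continuous on $K$.

\begin{theorem}[Growing widths]\label{thm:growing}
Suppose $f:\R^n\to\R^m$ is asymptotically affine and $\epsilon>0$. Then, for
some compact $K\subset\R^n$ and $N=N(f,K,\epsilon)$, a Step-ReLU radial network
with hidden widths $(n+1,\dots,n+N)$ computes a function $F$ with
$|F-f|<\epsilon$ on all of $\R^n$.
\end{theorem}

We will read this off from the proof of the main theorem, which comes next.

\subsection{Bounded width approximation}

\begin{theorem}[Bounded width]\label{thm:bounded}
Suppose $f:\R^n\to\R^m$ is asymptotically affine and $\epsilon>0$. Then, for
some compact $K\subset\R^n$, a Step-ReLU radial network with $N(f,K,\epsilon)$
hidden layers, each of width $n+m+1$, computes a function $F$ with
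$|F-f|<\epsilon$ on all of $\R^n$.
\end{theorem}

The idea is to work in $\R^n\times\R^m\times\R$ with the readout
$(x,y,t)\mapsto L(x)+y$. The readout ignores $t$, so a whole line of points
above $c_i$ gives the output $f(c_i)$. Each point of this line is the center of
a ball that meets $\R^n$ exactly in $B_i$. Layer $i$ collapses one such ball,
whose center we take outside the balls of all later layers.

Appendix~\ref{app:additional} lowers the width to $n+m$. It also recovers the
width $\max(n,m)+1$ that \citet{GLW} obtain on compact domains.

\section{Conclusions and Discussion}

Universality of Step-ReLU networks comes down to two facts: a slice of a ball
is a ball, and finitely many balls do not cover a line. The network built for
Theorem~\ref{thm:bounded} is correspondingly simple. By~\eqref{eq:collapse},
every weight matrix between two of its hidden layers is a scalar multiple of
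the identity.

The argument has two limitations. Like the original, it is specific to
Step-ReLU. In addition, the radii can grow exponentially with the depth
(Remark~\ref{rem:explicit}), so we claim no numerical advantage. We have not
revisited the results of \citet{GLW} on compression and gradient descent, or
their deeper networks of width $\max(n,m)$ on compact domains. It would be
interesting to know whether choosing layers from last to first also helps with
continuous radial activations.

\appendix

\section{Organization of the appendices}

Appendix~\ref{app:bounded} is the entire proof of the main theorem and relies
only on the definitions and formula~\eqref{eq:collapse}.
Appendix~\ref{app:growing} deduces Theorem~\ref{thm:growing}.
Appendix~\ref{app:additional} contains the smaller width bounds, which neither
theorem needs.

\section{Universal approximation proofs and additional results}
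\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:bounded}: bounded width}
\label{app:bounded}

\begin{proof}
\emph{The cover.} Choose $a>0$ with $|f(x)-L(x)|<\epsilon$ for $|x|>a$. Let
$K=\{|x|\le a+2\}$, and take balls $B_1,\dots,B_N$ as in the definition of
$N=N(f,K,\epsilon)$. Those that meet $\{|x|\le a\}$ cover that set, and they
lie in $K$ because their radii are less than $1$. Replace every other ball by a
copy of one of these. Writing $c_i$ and $r_i$ for the center and radius of
$B_i$, we now have
\begin{equation}\label{eq:cover}
|f-f(c_i)|<\epsilon\ \text{ on }B_i,\qquad
|f-L|<\epsilon\ \text{ outside }B_1\cup\dots\cup B_N.
\end{equation}

\emph{The network.} In $\R^n\times\R^m\times\R$, let $D_i$ be the ball with
center and radius
\[
p_i=\bigl(c_i,\ f(c_i)-L(c_i),\ t_i\bigr),\qquad
R_i=\sqrt{r_i^2+|p_i-c_i|^2}.
\]
Here $t_N,t_{N-1},\dots,t_1$ are chosen in that order, with $t_i$ so large that
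$p_i$ lies outside the bounded set $D_{i+1}\cup\dots\cup D_N$. Since $p_i-c_i$
is orthogonal to $\R^n$, the Pythagorean theorem gives $D_i\cap\R^n=B_i$. Let
$\kappa_i$ be the collapse of $D_i$, let $\Phi(x,y,t)=L(x)+y$, and put
\[
F=\Phi\circ\kappa_N\circ\cdots\circ\kappa_1\big|_{\R^n}.
\]
This is a network with $N$ hidden layers of width $n+m+1$.

If $x\in\R^n$ lies in no $B_i$, then no collapse moves it, and $F(x)=L(x)$.
Otherwise, let $B_i$ be the first ball containing $x$. Then $x$ stays fixed
until $\kappa_i$ sends it to $p_i$, which no later collapse moves, so
$F(x)=\Phi(p_i)=f(c_i)$. In both cases $|F(x)-f(x)|<\epsilon$
by~\eqref{eq:cover}.
\end{proof}

\begin{remark}
The network uses one layer per ball for \emph{any} family of balls
satisfying~\eqref{eq:cover}. The proofs of \citet{GLW} also start from such a
family, so on each of their covers we obtain the same function at the same
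depth and width. The margin in our choice of $K$ settles a point passed over
there: the definition of $N(f,K,\epsilon)$ controls $f$ only on $B_i\cap K$,
whereas both arguments need control on all of $B_i$.
\end{remark}

\begin{remark}\label{rem:explicit}
One explicit choice is $t_i=(2^{N-i}-1)M$, where
$M=\max_j\sqrt{r_j^2+|f(c_j)-L(c_j)|^2}$. Indeed, for $i<j$ we then have
$|p_i-p_j|\ge t_i-t_j\ge t_j+M\ge R_j$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:growing}: growing widths}
\label{app:growing}

\begin{proof}
In the network above, $p_i$ and every input to $\kappa_i$ lie in the subspace
$V_i=\R^n+\operatorname{span}(p_1,\dots,p_i)$, which has dimension at most
$n+i$. Let $J_i:\R^{n+m+1}\to\R^{n+i}$ be the orthogonal projection onto $V_i$
followed by a linear isometric embedding. For $w\in V_i$ we have $|J_iw|=|w|$
and $J_i^{T}J_iw=w$, so $\rho(w)=J_i^{T}\rho(J_iw)$. Substituting this into
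formula~\eqref{eq:collapse} for $\kappa_i$ gives layer $i$ the width $n+i$ and
leaves $F$ unchanged.
\end{proof}

\subsection{Additional results: bounds of $n+m$ and $\max(n,m)+1$}
\label{app:additional}

If we collapse ellipsoids, the center $p_i$ need not lie directly above $c_i$.

\begin{proposition}\label{prop:general}
Let $d>n$, let $\Phi:\R^d\to\R^m$ be affine, and let
$B_1,\dots,B_N\subset\R^n$ be balls. Suppose $v_1,\dots,v_N\in\R^m$ are such
that each set $\Phi^{-1}(v_i)\setminus\R^n$ is unbounded. Then some Step-ReLU
radial network with $N$ hidden layers of width $d$ sends $x\in\R^n$ to $v_i$ if
$B_i$ is the first ball containing $x$, and to $\Phi(x)$ if there is no such
ball.
\end{proposition}

\begin{proof}
Let $B_i$ have center $c_i$ and radius $r_i$. We define bounded sets
$E_N,\dots,E_1$ in that order. Pick $p_i\in\Phi^{-1}(v_i)\setminus\R^n$ outside
$E_{i+1}\cup\dots\cup E_N$, and write $p_i=c_i+u_i+q_i$ with $u_i\in\R^n$ and
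$0\ne q_i\perp\R^n$. The shear
\[
S_i(z)=z+\frac{\langle z,q_i\rangle}{|q_i|^2}\,u_i
\]
is invertible, fixes $\R^n$ pointwise, and sends $c_i+q_i$ to $p_i$. Let $D_i$
be the ball with center $c_i+q_i$ and radius $\sqrt{r_i^2+|q_i|^2}$, let
$\kappa_i$ be its collapse, and set $E_i=S_i(D_i)$. Then $E_i\cap\R^n=B_i$, and
the single layer $S_i\circ\kappa_i\circ S_i^{-1}$ sends $E_i$ to $p_i$ and
fixes all other points. Apply these layers in the order $1,\dots,N$, followed
by $\Phi$. As before, an input either never moves, or moves once, to the point
$p_i$ belonging to the first ball that contains it.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:bounded} holds with width $n+m$ in place of $n+m+1$.
\end{corollary}

\begin{proof}
Take the $N$ balls satisfying~\eqref{eq:cover}. If $L$ is constant, discard
those for which $f(c_i)$ equals that constant; this
preserves~\eqref{eq:cover}. If no ball remains, use $F=L$, which is computed by
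a network with zero weight matrices. Otherwise, repeat a remaining ball to
bring the count back to $N$.

Now put $\Phi(x,y)=L(x)+y$ on $\R^n\times\R^m$ and $v_i=f(c_i)$. Then
\[
\Phi^{-1}(v_i)\setminus\R^n=\{(x,\,v_i-L(x)) : L(x)\ne v_i\}.
\]
This set is unbounded, since $L^{-1}(v_i)$ is empty or a proper affine subspace
of $\R^n$. Apply Proposition~\ref{prop:general} and~\eqref{eq:cover}.
\end{proof}

Finally, we recover the result of \citet[Appendix B.5]{GLW}.

\begin{corollary}
Suppose $K\subset\R^n$ is compact and nonempty, $f:K\to\R^m$ is continuous, and
$\epsilon>0$. Then a Step-ReLU radial network with $N(f,K,\epsilon)$ hidden
layers of width $d=\max(n,m)+1$ computes a function $F$ with $|F-f|<\epsilon$
on $K$.
\end{corollary}

\begin{proof}
Take the cover defining $N(f,K,\epsilon)$, put $v_i=f(c_i)$, and let $\Phi$
project $\R^d$ onto its first $m$ coordinates. With $e_d$ the last coordinate
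vector, $v_i+te_d$ lies in $\Phi^{-1}(v_i)\setminus\R^n$ for every $t\neq0$.
So Proposition~\ref{prop:general} applies, and its network sends each $x\in K$
to a value $f(c_i)$ with $x\in B_i\cap K$.
\end{proof}

\end{document}
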